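\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}

\title{Extreme residuals of minimax regression. A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of the limit theorem of Ivanov, Matsak
and Polotskiy for the maximal absolute residual of the minimax estimator in
linear regression. It needs neither the theory of linear programming nor the
Cram\'er--Wold device.
\end{abstract}

\section{Introduction}

Let the observations follow the linear regression model
\begin{equation}\label{model}
y_j=\langle x_j,\theta\rangle+\epsilon_j,\qquad j=1,\dots,N.
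\end{equation}
Here the design points $x_j\in\R^q$ are given, $\theta\in\R^q$ is to be
estimated, and the errors $\epsilon_j$ are independent with a common
distribution function (d.f.) $F(x)=\Prob(\epsilon_j<x)$.

\begin{defin}
Put $\Delta(\tau)=\max_{j\le N}|y_j-\langle x_j,\tau\rangle|$. Any random
vector $\widehat\theta$ that minimizes $\Delta$ over $\R^q$ is a
\emph{minimax estimator} (MME), and $\widehat\Delta=\min_\tau\Delta(\tau)$ is
the \emph{maximal absolute residual}.
\end{defin}

Ivanov, Matsak and Polotskiy \cite{imp} found the limit law of
$\widehat\Delta$ for a design that repeats finitely many points and for
symmetric errors in any domain of maximum attraction. A related limit theorem,
for the uniform design, is given in \cite{im}. For the estimator itself, see
Knight \cite{kn} on limit distributions and Yi and Neykov \cite{yn} on
finite-sample bounds.

The only proof of the main theorem of \cite{imp} known to us is the original
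one. It writes $\widehat\Delta$ as the value of a linear program involving the
extreme errors at each design point and invokes the duality theorem. It then
passes to the finitely many vertices of the dual polytope, applies the
Cram\'er--Wold device twice, and quotes the asymptotic independence of the
sample maximum and minimum.

In this note we keep from \cite{imp} the reduction to extreme errors. After a
change of variable, the normalized residual is a fixed Lipschitz function of
the normalized extremes, which makes the vertices and the Cram\'er--Wold device
unnecessary. The two quoted theorems are replaced by direct calculations: the
vanishing of one gradient (Lemma~\ref{l1}) and an inequality between $n$th
powers (Lemma~\ref{l2}). Beyond calculus, the proof uses only that pointwise
convergence of d.f.'s to a d.f.\ is convergence in distribution, and that
continuous maps preserve this convergence \cite{bil}. The other two theorems of
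\cite{imp} then take a few lines each.

Both lemmas state classical facts, and we claim novelty only for the resulting
short proof. Proving theorems of the alternative by least squares is a known
idea; see Dax \cite{dax} and Contesse, Hiriart-Urruty and Penot \cite{chp}, and
see Han \cite{han} for least squares solutions of linear inequalities. The
dependence between sample extremes was quantified by Walsh \cite{wal} and by
Falk and Kohne \cite{fk}. Rescaling the parameter inside the objective function
is standard in the theory of M-estimators; see, e.g., \cite{kn98}.

\section{The main theorems}

We use the hypotheses of \cite{imp} without change. For the errors they are:
\begin{description}
\item[(A1)] $\epsilon_j$ and $-\epsilon_j$ have the same distribution;
\item[(A2)] there are constants $a_n\in\R$ and $b_n>0$ such that
$b_n(\max_{j\le n}\epsilon_j-a_n)$ converges in distribution to a law whose
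d.f.\ $G$ is the Fr\'echet d.f.\ $\Phi_\alpha$, the Weibull d.f.\
$\Psi_\alpha$, or the Gumbel d.f.\ $\Lambda$.
\end{description}
These three d.f.'s are continuous, so (A2) means that
\begin{equation}\label{attr}
F^n(a_n+x/b_n)\to G(x)\qquad\text{for every }x\in\R.
\end{equation}

The design consists of $k$ fixed distinct points $v_1,\dots,v_k\in\R^q$, each
used $n$ times. Thus $N=kn$, and $\{1,\dots,N\}$ splits into disjoint groups
$I_1,\dots,I_k$ with
\begin{equation}\label{design}
\operatorname{card}(I_l)=n,\qquad x_j=v_l\quad\text{for }j\in I_l.
\end{equation}
Let $V$ be the $k\times q$ matrix with rows $v_1,\dots,v_k$, and let
$\zeta_1,\dots,\zeta_k,\zeta'_1,\dots,\zeta'_k$ be independent random variables
with d.f.\ $G$. The theorems below are numbered as in \cite{imp}. The first is
the main one, and it puts no condition on the rank of $V$ or on the growth of
$b_n$.

\begin{thm}\label{t1}
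If \textup{(A1)}, \textup{(A2)} and \eqref{design} hold, then, as
$n\to\infty$,
\[
b_n(\widehat\Delta-a_n)\toD
\Delta_0=\max_{u\in\mathcal D^*}\sum_{l=1}^k(u_l\zeta_l+u'_l\zeta'_l),
\]
where $u=(u_1,\dots,u_k,u'_1,\dots,u'_k)$ ranges over
\[
\mathcal D^*=\Bigl\{u\ge0:\ \sum_{l=1}^k(u_l-u'_l)v_l=0,\quad
\sum_{l=1}^k(u_l+u'_l)=1\Bigr\}.
\]
\end{thm}

\begin{thm}\label{t2}
If, in addition, $\operatorname{rank}V=q$, then every MME satisfies
\[
\lim_{C\to\infty}\sup_n\Prob\bigl(b_n|\widehat\theta_i-\theta_i|>C\bigr)=0,
\qquad i=1,\dots,q.
\]
In particular, $\widehat\theta$ is consistent when $b_n\to\infty$.
\end{thm}

The maximum, minimum, range and midrange of the errors in the $l$th group are
denoted by
\[
Z_{nl}=\max_{j\in I_l}\epsilon_j,\quad W_{nl}=\min_{j\in I_l}\epsilon_j,\quad
R_{nl}=Z_{nl}-W_{nl},\quad Q_{nl}=\tfrac12(Z_{nl}+W_{nl}).
\]

\begin{thm}\label{t3}
Let \eqref{design} hold with $k=q$ and $\det V\ne0$.
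\begin{enumerate}
\item[\textup{(i)}] We have $\widehat\Delta=\frac12\max_l R_{nl}$, and an MME
is given by
\begin{equation}\label{centre}
\widehat\theta=\theta+V^{-1}(Q_{n1},\dots,Q_{nq})^T.
\end{equation}
\item[\textup{(ii)}] Under \textup{(A1)} and \textup{(A2)}, for every $x\in\R$,
\[
\Prob\bigl(2b_n(\widehat\Delta-a_n)<x\bigr)\to\bigl(G\star G(x)\bigr)^q,
\]
where $G\star G$ is the d.f.\ of $\zeta_1+\zeta'_1$, and the MME
\eqref{centre} satisfies
\[
2b_n(\widehat\theta-\theta)\toD
V^{-1}(\zeta_1-\zeta'_1,\dots,\zeta_q-\zeta'_q)^T.
\]
\end{enumerate}
\end{thm}

\begin{remark}
In \cite{imp} the formulas containing $V^{-1}$ are written coordinatewise by
Cramer's rule. They concern the particular MME \eqref{centre}, which is also
the one constructed there. The choice matters: by \eqref{square} below, the
minimizer of $\Delta$ is unique only when $R_{n1}=\dots=R_{nq}$.
\end{remark}

\section{Proofs of the main results}

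For a vector $z$, let $\max z$ be its largest coordinate and
$\|z\|=\max_r|z_r|$. Write $t_+=\max(t,0)$, and put
\[
A=\begin{pmatrix}V\\-V\end{pmatrix},\qquad
M(z)=\max_{u\in\mathcal D^*}\langle u,z\rangle,\quad z\in\R^{2k}.
\]
The set $\mathcal D^*$ consists of the probability vectors $u\in\R^{2k}$ with
$A^Tu=0$. It is compact and contains the uniform probability vector. Hence $M$
is well defined, and $|M(z)-M(z')|\le\|z-z'\|$.

\begin{lemma}\label{l1}
For every $z\in\R^{2k}$, $\ \min_{h\in\R^q}\max(z-Ah)=M(z)$.
\end{lemma}

\begin{proof}
Let $m=M(z)$. For $u\in\mathcal D^*$ we have
$\langle u,z\rangle=\langle u,z-Ah\rangle\le\max(z-Ah)$, so
$m\le\max(z-Ah)$ for every $h$. To obtain equality, minimize the sum of squared
excesses over the level $m$:
\[
S(h)=\sum_{r=1}^{2k}p_r(h)^2,\qquad p_r(h)=\bigl((z-Ah)_r-m\bigr)_+ .
\]
In terms of $w=Vh$, this sum is
$\sum_{l\le k}[(z_l-m-w_l)_+^2+(z_{k+l}-m+w_l)_+^2]$. It is continuous in $w$
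and tends to infinity with $\|w\|$, so it attains its minimum on the subspace
$V\R^q$.

Let $h$ minimize $S$, and let $p=p(h)$. Since $t_+^2$ has derivative $2t_+$,
\[
0=\nabla S(h)=-2A^Tp.
\]
If $p\ne0$, then $u=p/\sum_rp_r$ lies in $\mathcal D^*$ and puts all its mass
on coordinates where $(z-Ah)_r>m$. Then
$\langle u,z\rangle=\langle u,z-Ah\rangle>m$, contrary to the definition of
$m$. Hence $p=0$, that is, $\max(z-Ah)\le m$.
\end{proof}

Now put $\zeta_{nl}=b_n(Z_{nl}-a_n)$, $\zeta'_{nl}=b_n(-W_{nl}-a_n)$, and
\[
\xi_n=(\zeta_{n1},\dots,\zeta_{nk},\zeta'_{n1},\dots,\zeta'_{nk})^T,\qquad
\xi=(\zeta_1,\dots,\zeta_k,\zeta'_1,\dots,\zeta'_k)^T.
\]

\begin{lemma}\label{l2}
Under \textup{(A1)}, \textup{(A2)} and \eqref{design}, $\xi_n\toD\xi$.
\end{lemma}

\begin{proof}
Fix $x,x'\in\R$, and let $s=a_n+x/b_n$ and $t=a_n+x'/b_n$. The events
$\{\epsilon_1<s\}$ and $\{-\epsilon_1<t\}$ have probabilities $\alpha=F(s)$
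and, by (A1), $\beta=F(t)$. They are either disjoint or cover the whole space,
so their intersection has probability $\gamma=(\alpha+\beta-1)_+$. Thus
$0\le\alpha\beta-\gamma\le(1-\alpha)(1-\beta)$, and
\[
0\le(\alpha\beta)^n-\gamma^n
\le n\,\alpha^{n-1}(1-\alpha)\,\beta^{n-1}(1-\beta)\le\frac1n .
\]
The last step holds because $n\alpha^{n-1}(1-\alpha)$ and
$n\beta^{n-1}(1-\beta)$ are binomial probabilities. By \eqref{attr},
$(\alpha\beta)^n\to G(x)G(x')$, and therefore
\[
\Prob(\zeta_{nl}<x,\ \zeta'_{nl}<x')=\gamma^n\to G(x)G(x').
\]
The $k$ groups are independent, so the d.f.\ of $\xi_n$ is a product of $k$
such probabilities. It therefore converges pointwise to the d.f.\ of $\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
Substitute $\tau=\theta+h/b_n$. By \eqref{model} and \eqref{design}, the
largest absolute residual in the $l$th group is the greater of
$Z_{nl}-\langle v_l,h\rangle/b_n$ and $-W_{nl}+\langle v_l,h\rangle/b_n$.
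Consequently,
\begin{equation}\label{key}
b_n\bigl(\Delta(\theta+h/b_n)-a_n\bigr)=\max(\xi_n-Ah),\qquad h\in\R^q.
\end{equation}
Minimize over $h$ by Lemma~\ref{l1}, and then use Lemma~\ref{l2} and the
continuity of $M$:
\[
b_n(\widehat\Delta-a_n)=M(\xi_n)\toD M(\xi)=\Delta_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
The vector $\widehat h=b_n(\widehat\theta-\theta)$ minimizes \eqref{key}. Since
$\max(-A\widehat h)=\|V\widehat h\|$, comparison with $h=0$ gives
\[
\|V\widehat h\|-\|\xi_n\|\le\max(\xi_n-A\widehat h)\le\max\xi_n\le\|\xi_n\|.
\]
As $V$ has a left inverse, $\|\widehat h\|\le c\|\xi_n\|$ with $c$ depending
only on $V$. The sequence $(\xi_n)$ converges in distribution, so it is tight,
and the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
(i) Since $\max(Z_{nl}-s,\,s-W_{nl})=\frac12R_{nl}+|s-Q_{nl}|$ for real $s$,
\begin{equation}\label{square}
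\Delta(\tau)=\max_{l\le q}
\Bigl(\tfrac12R_{nl}+\bigl|\langle v_l,\tau-\theta\rangle-Q_{nl}\bigr|\Bigr).
\end{equation}
All the absolute values vanish at the point \eqref{centre}, which proves (i).

(ii) By (i),
\[
2b_n(\widehat\Delta-a_n)=\max_{l\le q}(\zeta_{nl}+\zeta'_{nl}),\qquad
2b_n(\widehat\theta-\theta)=V^{-1}(\zeta_{nl}-\zeta'_{nl})_{l\le q}.
\]
Both are fixed continuous functions of $\xi_n$, so Lemma~\ref{l2} gives their
limits in distribution. The first limit has d.f.\ $(G\star G)^q$, which is
continuous because $G$ is. Hence the d.f.'s converge at every $x$.
\end{proof}

\begin{remark}
The equality in Lemma~\ref{l1} is no stronger than Theorem~\ref{t1} requires,
since the theorem implies it. Indeed, $\widetilde M(z)=\inf_h\max(z-Ah)$ is a
Lipschitz function with $\widetilde M\ge M$. Identity \eqref{key} and
Lemma~\ref{l2} alone show that
$b_n(\widehat\Delta-a_n)\toD\widetilde M(\xi)$. By Theorem~\ref{t1}, the
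variables $\widetilde M(\xi)\ge M(\xi)$ have the same law, so they are equal
almost surely. For Laplace errors $G=\Lambda$, so the support of $\xi$ is all
of $\R^{2k}$, and continuity gives $\widetilde M=M$ everywhere.
\end{remark}

\end{document}
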